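# Differentiate the Inequality: A Short Proof of the Lagrangian Kernel Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem of Cheng and Huang that the Euler-Lagrange operator turns a scalar kernel for a Lagrangian into a matrix-valued kernel whose reproducing kernel Hilbert space (RKHS) contains the inverse dynamics. The usual route to such a result first differentiates the feature map inside the Hilbert space and then identifies the RKHS of the differentiated map. We replace both steps with one inequality between real numbers, obtained by passing to the limit in the Cauchy-Schwarz inequality for difference quotients. With the functional fixed, the inequality gives the kernel and its formula. With the function fixed, it places the inverse dynamics in the RKHS. The proof uses only elementary calculus, the Riesz representation theorem, and the existence of the RKHS of a kernel.**

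***Index Terms*—Lagrangian Systems, Inverse Dynamics, Vector-Valued Reproducing Kernel Hilbert Space.**

## I. Introduction

MECHANICAL systems with many joints are described by one scalar function, the Lagrangian, on which all generalized forces depend linearly. Cheng and Huang [1] built this dependence into a kernel. Their main result [1, Thm. 1] starts from a scalar RKHS containing the Lagrangian, constructs a vector-valued RKHS containing the inverse dynamics, and gives its kernel explicitly. Related constructions now underlie several Gaussian process models of mechanical systems [2]–[4].

The original proof differentiates a series expansion of the kernel term by term, projects the Lagrangian onto a subspace, and writes the projection as an integral against a density. The density is attributed to the representer theorem, which concerns finite-sample minimizers and does not supply one.

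General RKHS theory, on the other hand, gives a rigorous proof in two stages. The first is the derivative reproducing property, proved by showing that difference quotients of the feature map converge in the Hilbert space. Zhou [5] uses weak compactness, and Steinwart and Christmann [6, Lemma 4.34, Cor. 4.36] use Cauchy sequences. El-Boukkouri, Garnier, and Roustant [7] give the shortest version we know, through Loève's criterion. A recent second-order statement is [8, Prop. 2.4]. The second stage is the feature-map theorem [6, Thm. 4.21], [9], which identifies the new RKHS with the orthogonal complement of a null space.

We show that neither stage is needed. Inequality (3) below is ordinarily a consequence of the derivative reproducing property. Proved first, it takes a few lines, and the whole theorem follows from it.

The individual devices are classical. Buescu and Paixão [10] obtain inequalities for derivatives of kernels from finite differences. Identifying a Riesz representer by testing it on kernel sections is standard in generalized interpolation [11, Ch. 16]. Our last step is the classical criterion for membership in an RKHS (see [12, Thm. 3.11]), which we prove in the form needed. Our contribution is the arrangement that lets one estimate do all the work.

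Section II-A recalls three textbook facts, and Section II-B contains the entire proof. Sections II-C and II-D draw consequences and examine the hypotheses. Section III compares the argument with earlier ones, and Section IV concludes.

## II. The Lagrangian Kernels from a Single Inequality

### A. Reproducing Kernels and Difference Quotients

All spaces are real. A kernel $K:\mathcal X\times\mathcal X\to\mathbb R^{N\times N}$ is *of positive type* if $K(x,u)=K(u,x)^T$ and $\sum_{i,j}y_i^TK(x_i,x_j)y_j\ge0$ for all finite families $x_i\in\mathcal X$, $y_i\in\mathbb R^N$. We write $K_xy:=K(\cdot,x)y$ and denote the standard basis vectors by $e_j$. For a multi-index $\gamma$, the operator $\Delta_h^\gamma$ is obtained from $\partial^\gamma$ by replacing each $\partial_j$ with the quotient $F\mapsto(F(\cdot+he_j)-F)/h$.

**Proposition 1**

1. *(Moore-Aronszajn [13], [9].) A kernel $K$ of positive type has a unique RKHS. This is a Hilbert space of functions in which the $K_xy$ span a dense subspace and $\langle f,K_xy\rangle=y^Tf(x)$, that is, $f(x)=K_x^*f$.*
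2. *(Riesz.) Let $\ell$ be a linear functional on a subspace $S$, not necessarily closed, of a Hilbert space $\mathcal H$. If $|\ell f|\le c\|f\|$ on $S$, then $\ell f=\langle f,g\rangle$ on $S$ for some $g\in\mathcal H$.*
3. *As $h\to0$, we have $\Delta_h^\gamma F(p)\to\partial^\gamma F(p)$ if either (a) the derivatives $\partial^\beta F$, $\beta\le\gamma$, are continuous near $p$, or (b) $F$ is $|\gamma|$ times differentiable at $p$.*

In case (a), the fundamental theorem of calculus writes the quotient as an average of $\partial^\gamma F$ over points within distance $|\gamma||h|$ of $p$. Case (b) follows from Taylor's formula, because $\Delta_h^\gamma$ and $\partial^\gamma$ agree on polynomials of degree at most $|\gamma|$.

### B. Lagrangian Systems: The Theorem and Its Proof

Let $X\subseteq\mathbb R^{2N}$ be an open set of states $z=(q,\dot q)$, and let $\mathcal X\subseteq X\times\mathbb R^N$ be any set of triples $x=(q,\dot q,\ddot q)$. Let $\mathcal H_L$ be a scalar RKHS on $X$ with kernel $k$ and sections $k_z=k(z,\cdot)$. We make the standing assumptions of [1], giving "second-order differentiable kernel" its usual meaning:

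- **(A1)** The derivatives $\partial_z^\alpha\partial_w^\beta k(z,w)$ with $|\alpha|,|\beta|\le2$ exist and are continuous.
- **(A2)** The Lagrangian $\mathcal L(q,\dot q)$ is twice differentiable and belongs to $\mathcal H_L$.

Let $D_x$ denote the time derivative at $x$, that is, the derivative in the direction $(\dot q,\ddot q)$. The Euler-Lagrange functionals and the inverse dynamics $\tau=(\tau_n)_{n\le N}$ are

$$
E_{n,x}f:=\big(D_x\partial_{\dot q_n}f-\partial_{q_n}f\big)(q,\dot q),\qquad \tau_n(x):=E_{n,x}\mathcal L. \tag{1}
$$

Each $E_{n,x}$ lies in the linear span $\Lambda$ of the functionals $f\mapsto\partial^\alpha f(z)$ with $|\alpha|\le2$ and $z\in X$. For $\lambda,\mu\in\Lambda$, set

$$
k_\mu(z):=\mu k_z,\qquad(\lambda\otimes\mu)k:=\lambda k_\mu. \tag{2}
$$

Thus $\lambda$ acts on the first argument of $k$ and $\mu$ on the second. By (A1), $k_\mu$ is a $C^2$ function, though not yet known to lie in $\mathcal H_L$. For $\mu=E_{n,x}$ it is the function called $T_nk_{L,x}$ in [1, eq. (34)]. We keep that name and treat it as a single symbol.

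**Proposition 2**

*For every $\lambda\in\Lambda$ and every twice differentiable $f\in\mathcal H_L$,*

$$
(\lambda f)^2\le\|f\|_{\mathcal H_L}^2\,(\lambda\otimes\lambda)k. \tag{3}
$$

*Proof:* Write $\lambda f=\sum_ic_i\partial^{\alpha_i}f(z_i)$, and for small $h\neq0$ put $\lambda_hf:=\sum_ic_i\Delta_h^{\alpha_i}f(z_i)$. This is a finite sum of values $\sum_rb_rf(w_r)$, so it equals $\langle f,\sum_rb_rk_{w_r}\rangle$. By the Cauchy-Schwarz inequality,

$$
(\lambda_hf)^2\le\|f\|^2\sum_{r,s}b_rb_sk(w_r,w_s)=\|f\|^2\sum_{i,j}c_ic_j\,\Delta_h^{(\alpha_i,\alpha_j)}k(z_i,z_j).
$$

Let $h\to0$, using Proposition 1.3(b) on the left and 1.3(a) on the right. □

We now apply (3) once in each of its two variables.

**Theorem 1** (Cheng and Huang [1, Thm. 1])

*Under (A1) and (A2), the functions $T_nk_{L,x}$ belong to $\mathcal H_L$, and*

$$
K_T(x,u):=\big(\langle T_mk_{L,u},T_nk_{L,x}\rangle_{\mathcal H_L}\big)_{n,m\le N} \tag{4}
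$$

*is the reproducing kernel of a vector-valued RKHS $\mathcal H_{vT}$. The inverse dynamics satisfy $\tau\in\mathcal H_{vT}$ and $\tau(x)=K_{T,x}^*\tau$ for all $x\in\mathcal X$. Moreover,*

$$
K_T(x,u)=G_{qq}-D_xG_{\dot qq}-D_uG_{q\dot q}+D_xD_uG_{\dot q\dot q}. \tag{5}
$$

*Here the $G$'s are the four $N\times N$ blocks of $(\partial^2k/\partial z_i\partial w_j)_{i,j\le2N}$, the operators $D_x$ and $D_u$ act on $z$ and $w$ respectively, and the result is evaluated at the states of $x$ and $u$.*

Formula (5) is [1, eq. (23)], where the blocks are selected by the constant Jacobians $\partial x/\partial q$ and $\partial x/\partial\dot q$.

*Proof:* First fix $\lambda\in\Lambda$. By (3), $\lambda$ is bounded on the subspace $S$ of twice differentiable members of $\mathcal H_L$. Hence some $g\in\mathcal H_L$ satisfies $\lambda f=\langle f,g\rangle$ on $S$. Taking $f=k_z$ gives $g=k_\lambda$. So every $k_\lambda$ lies in $S$, and taking $f=k_\mu$ gives

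$$
\langle k_\mu,k_\lambda\rangle_{\mathcal H_L}=(\lambda\otimes\mu)k. \tag{6}
$$

In particular (4) is well defined. As a Gram kernel it is of positive type, so it has an RKHS $\mathcal H_{vT}$. By (6), its $(n,m)$ entry is $(E_{n,x}\otimes E_{m,u})k$. Multiplying out the two terms of each factor in (1) gives (5).

Next fix $f=\mathcal L$. To a finite sum $\lambda=\sum_ic_iE_{n_i,x_i}$ associate $\varphi=\sum_ic_iK_{T,x_i}e_{n_i}\in\mathcal H_{vT}$. Then

$$
\|\varphi\|^2_{\mathcal H_{vT}}=\sum_{i,j}c_ic_jK_T(x_i,x_j)_{n_in_j}=(\lambda\otimes\lambda)k,
$$

so (3) reads

$$
\Big|\sum_ic_i\tau_{n_i}(x_i)\Big|\le\|\mathcal L\|_{\mathcal H_L}\|\varphi\|_{\mathcal H_{vT}}. \tag{7}
$$

Therefore $\varphi\mapsto\sum_ic_i\tau_{n_i}(x_i)$ is a well-defined bounded linear functional on the space of these sums. Let $\sigma\in\mathcal H_{vT}$ represent it. Taking $\varphi=K_{T,x}e_n$ gives $\sigma_n(x)=\tau_n(x)$. Thus $\tau=\sigma\in\mathcal H_{vT}$, and $\tau(x)=K_{T,x}^*\tau$ is the reproducing property. □

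### C. Interpretation of the Inequality

The geometric picture in [1] relates the dynamics to the projection $\mathcal L_p$ of $\mathcal L$ onto the closed span of the $T_nk_{L,x}$. The proof did not use this projection, but it determines its norm. The sums $\varphi$ are dense in $\mathcal H_{vT}$, and they satisfy $\|\varphi\|=\|k_\lambda\|$ and $\langle\tau,\varphi\rangle=\langle\mathcal L,k_\lambda\rangle$. Taking the supremum over $\|\varphi\|\le1$ gives

$$
\|\tau\|_{\mathcal H_{vT}}=\|\mathcal L_p\|_{\mathcal H_L}, \tag{8}
$$

which is the identity [1, eq. (B.5)].

The reproducing identity [1, eq. (17)] on the whole space also follows from (3).

**Corollary 1**

*Under (A1), every $f\in\mathcal H_L$ is $C^2$ and satisfies $E_{n,x}f=\langle f,T_nk_{L,x}\rangle_{\mathcal H_L}$. In particular, the differentiability in (A2) is automatic.*

*Proof:* Let $f_j\to f$ in $\mathcal H_L$, where each $f_j$ is a finite combination of sections. For $|\alpha|\le2$, (3) gives

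$$
|\partial^\alpha(f_i-f_j)(z)|^2\le\|f_i-f_j\|^2\,\partial^{(\alpha,\alpha)}k(z,z).
$$

The last factor is locally bounded, so each $\partial^\alpha f_j$ converges locally uniformly. Hence $f$ is $C^2$, and $S=\mathcal H_L$ in the proof of Theorem 1. □

### D. Admissible Kernels

Assumption (A1) covers the smooth radial basis function kernels used in [1]. That paper also describes its hypothesis in a second way, as the requirement that the Euler-Lagrange operator be defined on $\mathcal H_L$. The theorem holds under that reading too, whereas bare existence of the kernel's partial derivatives is not enough.

**Proposition 3**

1. *In Theorem 1, (A1) may be replaced by the assumption that $\partial_{q_n}f$, $\partial_{\dot q_n}f$, and $D_x\partial_{\dot q_n}f$ exist everywhere for every $f\in\mathcal H_L$.*
2. *Theorem 1 becomes false if continuity is simply deleted from (A1).*

*Proof:* See Appendices A and B. □

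## III. Discussions

The shortest earlier route we know combines [7] with the feature-map theorem. It compares with Section II-B as follows.

| Task | Earlier route | Section II-B |
|---|---|---|
| Passing to derivatives | Joint limit in two independent step sizes | One limit in one step size, giving (3) |
| $T_nk_{L,x}\in\mathcal H_L$ and (5) | Show that the vectors form a Cauchy sequence, then identify their limit | Riesz applied to (3) |
| $\tau\in\mathcal H_{vT}$ | Split off a null space, transport the norm, verify the kernel, invoke uniqueness | Riesz applied to (3) |

The argument also avoids the induction on the order of differentiation in [5], [6], and the series, projections, and integral representations in [1]. If the derivative reproducing property is taken as given, the remaining work was already short. The saving lies in the complete proof from the hypothesis on the kernel, where that property is no longer a separate theorem to be established first.

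Using a single step size has a further benefit. If $k$ is four times Fréchet differentiable, Proposition 1.3(b) applies to both sides of the inequality. The same proof then works even when the fourth derivatives are discontinuous.

## IV. Conclusion

The Cauchy-Schwarz inequality for point evaluations survives differentiation. As a bound in the function, it produces the Lagrangian kernel. As a bound in the functional, it shows that the RKHS of that kernel contains the inverse dynamics.

## Appendix A

*Proof of Proposition 3.1:* We use uniform boundedness, as in [14, Lemma 4.1]: a pointwise limit of a sequence of bounded linear functionals on a Hilbert space is bounded.

Applied to difference quotients of evaluations, this shows that $f\mapsto\partial_{q_n}f(z)$ and $f\mapsto\partial_{\dot q_n}f(z)$ are bounded. Applied to difference quotients of the latter, it shows that $D_x\partial_{\dot q_n}$ is bounded. Let $a_{n,x}$ and $d_{n,x}$ represent $\partial_{q_n}$ and $D_x\partial_{\dot q_n}$ at $x$. Then $d_{n,x}-a_{n,x}$ represents $E_{n,x}$, and testing on sections identifies it with $T_nk_{L,x}$.

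In $k(z,w)=\langle k_z,k_w\rangle$, each of these differentiations replaces the vector in one slot by the corresponding representer, whatever occupies the other slot. Hence (5) is the expansion of $\langle d_{n,x}-a_{n,x},\,d_{m,u}-a_{m,u}\rangle$. On the span of the $E_{n,x}$, inequality (3) is now Cauchy-Schwarz itself, and the second half of the proof of Theorem 1 applies unchanged. □

## Appendix B

*Proof of Proposition 3.2:* That bare existence of derivatives may not suffice is pointed out in [7, Remark 2]. Here is an explicit example.

Take $N=1$, $X=\mathbb R^2$, and $\mathcal X=\mathbb R^3$, and write $v=\dot q$. Let $(\psi_j)_{j\ge1}$ be a smooth, locally finite partition of unity on $\mathbb R\setminus\{0\}$, with compact supports in that set. Put

$$
\phi_j(v)=jv^2\psi_j(v),\qquad k\big((q,v),(q',v')\big)=\sum_j\phi_j(v)\phi_j(v'),\qquad\mathcal L=v^2=\sum_j\frac{\phi_j}{j}.
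$$

The kernel is of positive type. Cauchy-Schwarz in $j$ gives $|\sum_ib_i\mathcal L(z_i)|\le(\pi/\sqrt6)\|\sum_ib_ik_{z_i}\|$, so $\mathcal L\in\mathcal H_L$ by the argument following (7).

With either argument fixed, the series for $k$ and each of its termwise derivatives is a finite sum. Therefore all iterated partial derivatives of $k$ exist, and they vanish when $v=0$ or $v'=0$. At $x=(0,0,1)$ this gives $T_1k_{L,x}=0$ and $K_T(x,x)=0$, so every member of $\mathcal H_{vT}$ vanishes at $x$. However, $\tau(x)=2\ddot q=2$. □
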